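\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=black,linkcolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The critical speed of edge dynamics in large dense bipartite random-access networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How fast must users move to shorten starvation in a large random-access network? We study a bipartite network with $n$ nodes in each of two parts $U$ and $V$, whose edges are stationary and flip independently at rate $\lambda_n$. The activation rates are fixed, equal to $z$ in $U$ and $z'>\max\{2,1+2/z\}$ in $V$. When an edge appears between two active nodes, the node in $U$ yields with probability $\theta$. Without edge dynamics, the transition from $U$ active to $V$ active takes time $(1+z)^{n+o(n)}$. We prove that $\lambda_n\sim c/n$ lowers this exponential rate if and only if $cz(\theta-\frac1{1+z})>2$. When $n\lambda_n\to\infty$, we identify the rate through an optimization problem for a single node. For $\theta>0$ it is bounded uniformly in $z$, so that mobility of vanishing speed can reverse which part holds the medium longer.
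\end{abstract}

\section{Motivation and background}

We take up the dynamic random-access network introduced by Sfragara \cite{S} and let its size grow. Section~\ref{s:ra} recalls why transition times matter, Section~\ref{s:mob} describes what is known about edge dynamics, and Section~\ref{s:large} states our question and its answer.

\subsection{Random access and starvation}\label{s:ra}

Under a carrier-sensing protocol, a device tries to transmit at random times and succeeds when no interfering device is transmitting. The active devices then perform hard-core dynamics on the interference graph. On a bipartite graph, one part can hold the medium for a very long time while the other starves. The time needed to hand the medium over has been analyzed on fixed graphs as the activation rates diverge, both for constant rates \cite{ZBL,HNT} and for rates that depend on the queue lengths \cite{BHNS1,BHNS2}.

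\subsection{User mobility}\label{s:mob}

In \cite{S}, mobility is modeled by flipping every potential edge between the two parts $U$ and $V$ at rate $\lambda$. The number of nodes is fixed and the activation rates diverge. The finding is that the edge dynamics take over once $1/\lambda$ drops below the static transition time, after which the typical transition time is of order $1/\lambda$.

The model contains an event with no static counterpart: an edge may appear between two active nodes. In \cite{S} the node in $U$ then deactivates, and other rules are suggested in \cite[Remark 2.5(ii)]{S}. These forced deactivations make the process non-reversible.

\subsection{Large networks}\label{s:large}

We ask how fast the edges must flip to speed up the transition when the activation rates are fixed and both parts have $n\to\infty$ nodes. The static transition time is now exponential in $n$, so the criterion of \cite{S} would suggest that an exponentially small speed is enough.

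On the exponential scale it is not. Provided the activation rate in $V$ is not too small (Assumption~\ref{ass}), the exponential rate is unchanged up to a sharp critical speed. For the rule of \cite{S} and activation rate $z$ in $U$, this speed is
\[
\lambda=\frac{2(1+z)}{z^2\,n}.
\]
No speed removes the exponential growth. However, under the same rule, every speed much larger than $1/n$ makes the transition time at most $3.463^n$ for large $n$, however large the fixed value of $z$ is.

\section{Model description}

We first define the network, and then give the construction used in the proofs.

\subsection{The dynamic network}

\begin{definition}[\bf Dynamic network]
Let $|U|=|V|=n$. At time $0$ each edge between $U$ and $V$ is present with probability $\frac12$, and afterwards it changes state at rate $\lambda_n>0$, independently of the other edges. An active node deactivates at rate $1$. An inactive node with no active neighbor activates at rate $z>0$ if it is in $U$, and at rate $z'$ if it is in $V$. When an edge appears between two active nodes, one of them \emph{yields}, i.e., deactivates. It is the node in $U$ with probability $\theta\in[0,1]$, and the node in $V$ otherwise.
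\end{definition}

For $\theta=1$ this is the model with fixed activation rates of \cite[Section 3.2]{S}, with nodes that always have packets to send. Let ${\bf 1_U}$ and ${\bf 1_V}$ be the configurations whose sets of active nodes are $U$ and $V$, respectively.

\begin{definition}[\bf Transition time]
The \emph{transition time} $\T_n$ is the hitting time of ${\bf 1_V}$ starting from ${\bf 1_U}$. Probabilities and expectations include the randomness of the graph.
\end{definition}

\begin{assumption}[\bf Activation rates]\label{ass}
The parameters $z,z',\theta$ do not depend on $n$, and $z'>\max\{2,1+2/z\}$.
\end{assumption}

The rates $z=r^\beta$ and $z'=r^{\beta'}$ of \cite{S} satisfy this for every fixed $r\ge3$. We write
\begin{equation}
a=\frac{z}{1+z},\qquad b=\frac1{1+z},\qquad \gamma=\frac z2(\theta-b)_+ .
\end{equation}

\subsection{Marks and monotonicity}

Give each node independent Poisson processes on $\mathbb R$ of \emph{activation marks} and \emph{deactivation marks}. Give each edge flip a coin that decides who yields if necessary. For $S\subset U$ and $W\subset V$, the \emph{subnetwork} on $S\cup W$ uses only the marks, edges and coins within $S\cup W$.

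Call a configuration \emph{lower} than another if its active set contains that of the other in $U$, and is contained in it in $V$. Thus ${\bf 1_U}$ is the lowest configuration and ${\bf 1_V}$ the highest. Every mark preserves this order. So does an appearing edge $uv$, which acts on the activity indicators by $X_u\mapsto X_u(1-X_v)$ or $X_v\mapsto X_v(1-X_u)$. Hence the process is monotone in its initial configuration. It is also lowered by deleting activation marks in $V$ or inserting deactivation marks in $V$.

\section{Main results}

Theorem~\ref{t:crit} locates the critical speed. Theorem~\ref{t:rate} gives the exponential rate at all speeds much larger than $1/n$, and Theorem~\ref{t:prop} describes that rate.

\subsection{The critical speed}

\begin{theorem}[\bf Critical speed]\label{t:crit}
Suppose that Assumption~\ref{ass} holds and that $n\lambda_n\to c\in[0,\infty)$. Put
\begin{equation}
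c_*=\frac1\gamma=\frac{2}{z\,(\theta-\frac1{1+z})_+}\in(0,\infty].
\end{equation}
\begin{itemize}
\item[\rm(i)] If $c\le c_*$, then $\frac1n\log\T_n\to\log(1+z)$ in probability. If moreover $c>0$, then $\frac1n\log\E[\T_n]\to\log(1+z)$.
\item[\rm(ii)] If $c>c_*$, then $\limsup_{n\to\infty}\frac1n\log\E[\T_n]<\log(1+z)$.
\end{itemize}
\end{theorem}

For $\lambda_n=e^{-n^2}$, part (i) implies that with high probability no edge flips before $\T_n$. So $\log(1+z)$ is also the rate of the static network.

\subsection{The exponential rate}

\begin{definition}[\bf Schedules]\label{d:sch}
A \emph{schedule} on a finite set $W$ is a right-continuous path $\sigma=(A_t)_{t\le T}$ of subsets of $W$, with $T>0$ and $A_t=\emptyset$ for $t<0$. It has finitely many jumps, all in $[0,T)$, and each jump only adds or only removes nodes. We put $|\sigma|=\int_0^T|A_t|\,dt$. A \emph{type} is a subset $x\subset W$. It is \emph{covered} at time $t$ if $x\cap A_t\neq\emptyset$.
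\end{definition}

Here $A_t$ stands for the active nodes of $V$, and a type for the neighborhood of a node of $U$. Let $(Y_t)$ be the stationary process on types in which each element of $W$ enters and leaves independently at rate $1$. A \emph{free interval} is a maximal interval $I\subset(-\infty,T]$ on which $Y_t$ is uncovered. The first free interval has infinite length. Put $w_I=1-\theta$ if $I$ ends with a jump of $Y$, and $w_I=1$ otherwise. For $\lambda\in[0,\infty)$ define
\begin{equation}\label{e:psi}
\Psi_\lambda(\sigma)=\E\Big[\prod_{I\text{ free}}\big(1-a\,w_I(1-e^{-\kappa|I|})\big)\Big],\qquad \kappa=\frac{1+z}{\lambda},
\end{equation}
where the exponential is read as $0$ for $\lambda=0$. Finally, let
\begin{equation}
\Gamma(\lambda)=-\log\sup_\sigma\Psi_\lambda(\sigma),\qquad \Gamma(\infty)=\log\frac{1+z}{1+\theta z/2},
\end{equation}
the supremum being over all schedules on all finite sets.

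\begin{theorem}[\bf Exponential rate of the transition time]\label{t:rate}
Suppose that Assumption~\ref{ass} holds, that $\lambda_n\to\lambda\in[0,\infty]$ and that $n\lambda_n\to\infty$. Then
\begin{equation}
\tfrac1n\log\T_n\to\Gamma(\lambda)\ \text{ in probability},\qquad \tfrac1n\log\E[\T_n]\to\Gamma(\lambda).
\end{equation}
\end{theorem}

\begin{theorem}[\bf Properties of the rate]\label{t:prop}
Let $z>0$ and $\theta\in[0,1]$.
\begin{itemize}
\item[\rm(i)] $\Gamma$ is non-increasing on $[0,\infty]$, continuous on $(0,\infty]$, and at most $\log(1+z)$.
\item[\rm(ii)] For $\lambda>0$, $\Gamma(\lambda)<\log(1+z)$ if and only if $\theta>0$. In contrast, $\Gamma(0)<\log(1+z)$ if and only if $\theta>\frac1{1+z}$.
\item[\rm(iii)] If $\theta>0$, then $\Gamma(0)\le\log(2e/\theta)$. If $\theta=1$, then
\begin{equation}\label{e:prod}
\Gamma(0)<-\sum_{k\ge1}\log(1-a2^{-k})<\log 3.463.
\end{equation}
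\end{itemize}
\end{theorem}

Let $\T'_n$ be the hitting time of ${\bf 1_U}$ starting from ${\bf 1_V}$.

\begin{corollary}[\bf Reversal of the dominant part]\label{c:rev}
Let $\theta=1$ and fix $z>z'\ge\frac52$. If $n\lambda_n\to c\le2(1+z)/z^2$, then $\T_n/\T_n'$ is exponentially large in $n$ with high probability. If $n\lambda_n\to\infty$, then it is exponentially small in $n$ with high probability.
\end{corollary}

\subsection{Discussion and related work}

{\bf Intuition.} In the static network, each node of $U$ must be inactive when it is first blocked, which costs a factor $b$ per node. Now let one node of $V$ stay active for a time $t/\lambda_n$, which has probability $e^{-t/\lambda_n}$. Its appearing edges silence nodes of $U$, while its disappearing edges release them. For $\theta>b$ and small $t$, the net gain is about $(1+\gamma t)^n$. Gain and cost balance at $n\lambda_n\gamma=1$. The main work is to show that below this speed no strategy does better than the static one.

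The sum in \eqref{e:prod} corresponds to activating nodes of $V$ one by one and letting the edges equilibrate in between. The strict inequality shows that this natural scenario is exponentially less likely than the best one.

\medskip\noindent
{\bf Assumptions.} The condition on $z'$ is used only for the upper bounds. It ensures that, once $V$ has taken over, the network reaches the exact configuration ${\bf 1_V}$ in comparatively little time. The edge density $\frac12$ is the stationary density of the dynamics in \cite{S}, and Lemma~\ref{l:energy} relies on it.

\medskip\noindent
{\bf Related work.} The closest work is \cite{S}, whose limit is different from ours. Neither set of results implies the other. On large static bipartite graphs, exponential lower bounds for hard-core dynamics come from bottlenecks of the Gibbs measure \cite{DFJ,GT}. Precise crossover times for Ising dynamics on static dense random graphs are obtained in \cite{HJ,BMP}. These works concern reversible dynamics with a known stationary law, and neither feature is available here. Phase transitions in the speed of an evolving graph are known for the contact process \cite{JLM}. We know of no earlier determination of the exponential rate or the critical speed for hard-core dynamics on a large dynamic graph.

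Two ideas in our proofs are borrowed. The union bound over witness sets is the sample compression argument of Littlestone and Warmuth (see \cite{FW}). Lemma~\ref{l:energy} adapts the standard $L^2$ bound for Feynman--Kac semigroups \cite[Appendix 1]{KL}.

\section{From one node to the network}

Sections~\ref{s:test}--\ref{s:slow} study how one node of $U$ responds to a schedule, with time measured in units of $1/\lambda$. Section~\ref{s:wit} shows that a small fraction of $U$ determines the actual schedule, so that the other nodes respond to it independently.

\subsection{The test node}\label{s:test}

Fix $\lambda\in(0,\infty)$ and a schedule $\sigma$. A \emph{test node} $u$ has type $Y_t$ and receives marks at rate $\kappa$, each being an activation mark with probability $a$. Just before time $0$ it is active with probability $a$, independently of $Y$. It obeys its marks while its type is uncovered, and is inactive while its type is covered.

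We say that $u$ \emph{objects} if it is active just before becoming covered, and the cause is either a jump of $A$, or a jump of $Y$ whose coin tells the node in $V$ to yield. In the network, these are exactly the ways in which $u$ can prevent $V$ from following $\sigma$. Let $\N_t$ be the event that $u$ does not object during $[0,t]$.

\begin{lemma}[\bf Test node]\label{l:test}
The following hold.
\begin{itemize}
\item[\rm(i)] $\Psi_\lambda(\sigma)=\P(\N_T,\ u\text{ inactive at }T)$.
\item[\rm(ii)] $\Psi_\lambda(\sigma)\le e^{-\Gamma(\infty)}$ and $\P(\N_T)\le e^{-\Gamma(\infty)}+\P(u\text{ is never covered})$.
\item[\rm(iii)] If $K$ nodes first enter $A$ at distinct times $t_1,\dots,t_K$, then there is a $j$ such that $\P(\N_{t_j-},\ u\text{ active at }t_j-)\le2/K$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Given $Y$, the node is active at the end of a free interval $I$ with probability $a(1-e^{-\kappa|I|})$, independently for different intervals.

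(ii) The empty schedule has $\Psi_\lambda=b$ and never covers $u$. For any other schedule, the first free interval ends at the first jump of $A$ with probability at least $\frac12$. Its factor in \eqref{e:psi} is then $b$, and it is always at most $b+a\theta$. So the mean of this factor is at most $b+a\theta/2=e^{-\Gamma(\infty)}$, which gives both bounds.

(iii) The edge to the node entering at $t_j$ is independent of the evolution of $u$ before $t_j$. So the first objection occurs at $t_j$ with probability at least $\frac12\P(\N_{t_j-},\ u\text{ active at }t_j-)$. These $K$ numbers sum to at most $1$.
\end{proof}

\subsection{An energy estimate}

Let $B_t$ be a deterministic, right-continuous, piecewise constant family of \emph{allowed} types. Call $v\in A_t$ \emph{essential} at time $t$ if $x\cap A_t=\{v\}$ for some $x\in B_t$. Let $\nu(t)$ be the number of essential nodes, and let $\N^B_t=\N_t\cap\{Y_s\in B_s\text{ for all }s\in[0,t]\}$.

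\begin{lemma}[\bf Gain per essential node]\label{l:energy}
Let $|W|=K\ge1$, $0<\eps\le a$ and $\kappa\eps\ge2K(1+z)^2$. For every schedule on $W$ and every $t\in[0,T]$,
\begin{equation}
\P(\N^B_t,\ u\text{ inactive at }t)\le(1+\eps)\,b\,\exp\Big((\gamma+\eps)\int_0^t\nu(s)\,ds\Big).
\end{equation}
\end{lemma}

\begin{proof}
Define
\begin{align*}
\psi_t(x)&=2^Kb^{-1}\,\P(\N_t^B,\ Y_t=x,\ u\text{ inactive at }t),\\
\varphi_t(x)&=2^Ka^{-1}\,\P(\N_t^B,\ Y_t=x,\ u\text{ active at }t),
\end{align*}
and put $m=b\psi+a\varphi$ and $\chi=\max\{\psi,(1+\eps)m\}$. Given $Y$ and $\N_t^B$, the node is active with probability at most $a$, so $\varphi\le\psi\le\chi$. On covered types, $\varphi=0$ and $\chi=\psi$, because $(1+\eps)b\le1$. Outside $B_t$ all these functions vanish. Just before time $0$ we have $\chi\equiv1+\eps$. Jumps of $A$ and $B$ can only remove mass, so they do not increase $\chi$.

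Write $x\sim y$ if the two types differ in one element, and let $\Delta f(x)=\sum_{y\sim x}(f(y)-f(x))$. Between jumps, the forward equations at $x\in B_t$ are
\begin{align*}
\psi'(x)&=\Delta\psi(x)+z\theta\textstyle\sum_{y\sim x}\varphi(y)&&\text{if $x$ is covered},\\
\psi'(x)&=\Delta\psi(x)-\kappa(\psi(x)-m(x)),\quad m'(x)=\Delta m(x)&&\text{if $x$ is uncovered}.
\end{align*}
For almost every $t$, the derivative of $\chi(x)$ is that of a function attaining the maximum. This gives three cases.
\begin{itemize}
\item[(1)] If $x$ is covered, then $\chi'(x)\le\Delta\chi(x)+z\theta\sum_{y\sim x,\ y\text{ uncovered}}\chi(y)$.
\item[(2)] If $x$ is uncovered and $\chi(x)=(1+\eps)m(x)$, then
\[
\chi'(x)\le\Delta\chi(x)-(a-\eps)\textstyle\sum_{y\sim x,\ y\text{ covered}}\chi(y),
\]
since $m=b\chi$ on covered types.
\item[(3)] If $x$ is uncovered and $\chi(x)>(1+\eps)m(x)$, then $\chi'(x)\le\Delta\chi(x)-\frac12\kappa\eps\chi(x)$.
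\end{itemize}
Multiply by $\chi(x)$, sum over $x$, and group the terms by pairs $x\sim y$. In case (3), share the last term equally among the $K$ pairs containing $x$. The operator $\Delta$ contributes $-(\chi(x)-\chi(y))^2$ to each pair. So a pair can contribute positively only if both types are allowed, one of them, $x$, is uncovered, and the other, $y$, is covered. If $x$ is in case (3), the contribution is at most
\[
-(\chi(x)-\chi(y))^2+z\theta\chi(x)\chi(y)-(1+z)^2\chi(x)^2\le-\big((1+z)\chi(x)-\chi(y)\big)^2\le0.
\]
If $x$ is in case (2), then, since $z\theta-a=z(\theta-b)$, it is at most
\[
(z\theta-a+\eps)\chi(x)\chi(y)\le(\gamma+\eps)\big(\chi(x)^2+\chi(y)^2\big).
\]
In such a pair $y=x\cup\{v\}$ with $v$ essential, and for each $v$ these pairs are disjoint. Hence
\[
\tfrac12\tfrac{d}{dt}\|\chi_t\|^2\le(\gamma+\eps)\,\nu(t)\,\|\chi_t\|^2,\qquad \|\chi\|^2=2^{-K}\textstyle\sum_x\chi(x)^2.
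\]
The probability in the statement equals $b\,2^{-K}\sum_x\psi_t(x)\le b\|\chi_t\|$, so Gronwall's inequality completes the proof.
\end{proof}

\subsection{The slow limit}\label{s:slow}

Schedules may oscillate faster than the test node receives marks, so the limit $\lambda\downarrow0$ needs an argument.

\begin{lemma}[\bf Slow limit]\label{l:slow}
For every finite $W$,
\[
\limsup_{\lambda\downarrow0}\ \sup_{\sigma\text{ on }W}\Psi_\lambda(\sigma)\le e^{-\Gamma(0)}.
\]
\end{lemma}

\begin{proof}
Let $\lambda\le1$ and $\eps>0$. Constants below do not depend on $\lambda$ or $\sigma$.

\emph{Step 1: reduction to bounded length.} Call a time interval a \emph{gap} if $A$ is constant on it and either $\theta=1$ or $A=\emptyset$. During a gap $u$ cannot object, and its type and state form a homogeneous Markov chain. After one time unit this chain is at $(\emptyset,\text{inactive})$ with probability at least $p>0$, from any starting point. So shortening a gap to an integer length $R$ changes $\Psi_\lambda$ by at most $(1-p)^R$.

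If $\theta=1$, replace $A_t$ by $\bigcup_{s\le t}A_s$. With the same marks, $u$ is now active only when it was active before, and every remaining jump was an activation before. So $\Psi_\lambda$ does not decrease. The new schedule consists of at most $|W|+1$ gaps.

If $\theta<1$, put $t_0=0$, and let $t_{i}$ be the first time $t\ge t_{i-1}+3$ with $A_t\ne\emptyset$. Given $Y$ up to time $t_{i-1}$, the following has probability bounded below: $Y=\emptyset$ on $[t_i-2,t_i-1]$, and $Y_{t_i}$ is covered. In that case a free interval of length at least $1$ ends in $(t_i-1,t_i]$, with factor at most $1-a(1-\theta)(1-e^{-1})$. Hence there is an $M$ such that $\Psi_\lambda(\sigma)\le\eps$ whenever $t_M$ exists. If it does not exist, then $[0,T]$ consists of at most $M$ gaps and a set of measure at most $3M$.

In both cases, up to an error $\eps$, we may assume that $T\le T_0$ for some $T_0=T_0(\eps)$.

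\emph{Step 2: postponing deactivations.} Condition on the times $r_1<r_2<\cdots$ of the marks of $u$ in $(0,T)$, which almost surely avoid the jumps of $A$. With $r_0=0$, they cut $[0,T]$ into \emph{blocks}. Given also $Y$, the probability in Lemma~\ref{l:test}(i) is $\Pi=\prod(1-aw_I)$, where the product runs over the first free interval and those containing a mark. Define a schedule $\sigma'$ by
\[
A'_t=\textstyle\bigcup_{s\in[r_i,t]}A_s\quad\text{on the block starting at }r_i .
\]
Let $\Pi'=\prod(1-aw_I)$ over all free intervals of $\sigma'$. The mean of $\Pi'$ over $Y$ is $\Psi_0(\sigma')\le e^{-\Gamma(0)}$.

Assign each factor to the block in which its interval ends. A block without a jump of $Y$ contributes equally to $\Pi$ and $\Pi'$. Indeed, it contributes $b$ if $u$ enters it uncovered and either becomes covered in it or the block is the last one. Otherwise it contributes $1$.

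Call a block \emph{calm} for $x$ if, under $\sigma$, the type $x$ is covered at both endpoints or uncovered throughout. Consider a block, neither first nor last, which contains exactly one jump $x\to y$ of $Y$ and is calm for both types. If $x$ is uncovered and $y$ is covered at the endpoints, it contributes $b+a\theta$ to $\Pi'$ and at most that to $\Pi$. Otherwise it contributes $1$ to $\Pi'$. Thus $\Pi\le\Pi'$ if all jumps of $Y$ lie in such blocks.

\emph{Step 3: the other jumps.} Fix $k\in\mathbb N$, $\delta>0$ and $0<\eta\le\delta/4$. With probability tending to $1$ as $\lambda\downarrow0$, all blocks are shorter than $\eta$. With probability $1-O(\delta)$, the jumps of $Y$ in $[0,T]$ are at distance more than $\delta$ from each other and from $0$ and $T$. Assume both.

Call a block that is not calm for $x$ an \emph{$x$-block}. There are two kinds. In a \emph{test}, $x$ starts uncovered and becomes covered. In the other kind, $x$ starts covered and ends uncovered, and the next $x$-block must be a test. So any $2k$ consecutive $x$-blocks include at least $k$ tests.

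Call an $x$-block \emph{crowded} if it has $2k$ further $x$-blocks on each side, all contained in its $\delta/2$-neighborhood. If $Y$ jumps to or from $x$ in a crowded $x$-block, then $Y=x$ during $k$ tests, so $\Pi\le b^k$. Among the $x$-blocks that start in a given window of length $\delta/4$, at most $4k$ are not crowded. Summed over $x$, the uncrowded $x$-blocks therefore have total length at most $2^{|W|}4k(4T_0/\delta+1)\eta$. They are independent of $Y$, so
\[
\Psi_\lambda(\sigma)\le e^{-\Gamma(0)}+b^k+O(\delta)+O(k\eta/\delta)+o(1),\qquad\lambda\downarrow0,
\]
uniformly in $\sigma$. Let $\eta\downarrow0$, then $\delta\downarrow0$ and $k\to\infty$, and finally $\eps\downarrow0$.
\end{proof}

\subsection{Witness sets}\label{s:wit}

We return to the original time scale. Fix $W\subset V$ with $|W|=K$. Let $\P^*$ be the law of the subnetwork on $U\cup W$ in which $W$ starts inactive and the nodes of $U$ start active with probability $a$, independently of each other and of the stationary edges.

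Let $A_t$ be the set of active nodes in $W$. The type of $u\in U$ is its current neighborhood in $W$. Let $n_x(t)$ and $n^S_x(t)$ count the nodes of type $x$ in $U$ and in $S\subset U$. Given an integer $D\ge0$, put $B_t=\{x:n_x(t)\ge D\}$. Given a horizon $H$, let $Z$ be the number of deactivation marks in $[0,H]$ that hit an essential node.

\begin{definition}[\bf Witness set]
A set $S\subset U$ is a \emph{witness set} if, during $[0,H]$:
\begin{itemize}
\item[(a)] whenever an activation attempt of a node of $W$ is blocked, that node has an active neighbor in $S$;
\item[(b)] every node to which a node of $W$ yields lies in $S$;
\item[(c)] $\min\{D,n_x^S(t)\}=\min\{D,n_x(t)\}$ for all $x$ and $t$.
\end{itemize}
\end{definition}

\begin{lemma}[\bf Small witness sets]\label{l:wit}
Fix $K$ and $\eps>0$. Suppose either that $H$ is fixed, or that $H=Cn$ with $C$ fixed and $(\lambda_n)$ is bounded. Then there is a $D$ such that, outside an event of $\P^*$-probability $O(b^n)$, we have $Z\le\eps n$ and there is a witness set of size at most $\eps n$.
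\end{lemma}

\begin{proof}
Let $J$ be the number of activation marks of $W$ in $[0,H]$, which is Poisson with mean $Kz'H$. For fixed $H$ take $D=0$. Each activation mark accounts for at most one node needed in (a) or (b), and $Z\le J$. The claim follows from the Poisson tail. From now on $H=Cn$, and $\eps'=2^{-K}\eps/5$.

\emph{Step 1: committees.} Cover $[0,H]$ by $L=\lceil\lambda_nH\rceil=O(n)$ cells of length $1/\lambda_n$. For each type $x$ we maintain a \emph{committee} of $\min\{D,n_x(t)\}$ nodes of that type. It is \emph{full} if it has $D$ members. At the start of each cell, the committee is dissolved and the nodes of type $x$ with the lowest indices are appointed. Within a cell, a member leaves only when its type changes. A vacancy is filled as soon as possible, by the available node with the lowest index.

Members leave at total rate at most $2^KDK\lambda_n$. So, given the past, the number $\alpha_j$ of appointments in cell $j$ is stochastically at most $2^KD+\mathrm{Poisson}(2^KDK)$.

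Call a cell \emph{regular} if, throughout it, every type has at least $D$ representatives among the first $\lceil\sqrt n\,\rceil$ nodes of $U$. Only these nodes are appointed in regular cells. Let $\xi_j=\alpha_j$ if cell $j$ is irregular and $\xi_j=0$ otherwise, and put $\Xi=\sum_j\xi_j$.

Condition on the edges up to the start of cell $j-1$ (on nothing if $j=1$). Each node independently has type $x$ throughout cell $j$ with probability at least $((1-e^{-2})/(2e))^K$. So cell $j$ is irregular with probability $o(1)$, uniformly. By the Cauchy--Schwarz inequality, the conditional mean of $e^{h\xi_j}$ is $1+o(1)$ for each fixed $h$. Treating even and odd $j$ separately gives
\[
\P^*(\Xi>\eps'n)\le2(1+o(1))^Le^{-h\eps'n/2}.
\]
For large $h$ this is $O(b^n)$, whatever the fixed value of $D$. A committee can pass from not full to full only through an appointment in an irregular cell, so this happens at most $\Xi$ times.

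\emph{Step 2: exposed types.} Call $x$ \emph{exposed} if it is uncovered, its committee is full, and all members are inactive. Let $N_x(t)$ count the activation marks of $W$ up to time $t$ that find $x$ exposed. Let $I_x(t)$ count the times in $(0,t]$ at which $x$ becomes exposed.

The type $x$ can become exposed only when $A$ decreases, when a cell starts, when its committee becomes full, or when its only active member gets a deactivation mark or changes type. The last possibility has rate at most $1+K\lambda_n$. So $I_x(H)\le J+L+\Xi+J_x$, where $J_x$ is stochastically at most $\mathrm{Poisson}((1+K\lambda_n)H)$. Hence $\P^*(I_x(H)>C'n)=O(b^n)$ for a constant $C'$ that does not depend on $D$.

Exposure ends at rate at least $zD$, because each member can activate. Consider
\[
F_t=e^{hN_x(t)}\,2^{-I_x(t)}\big(1+{\bf 1}\{x\text{ is exposed at }t\}\big).
\]
This process does not change while $x$ is not exposed, nor when $x$ becomes exposed. During exposure its drift is at most $\frac12F_t(-zD+2Kz'e^h)$. Choose $h$ with $2^{C'}e^{-h\eps'}\le b$, and then $D\ge2Kz'e^h/z$. Then $F$ is a supermartingale with $F_0\le2$, and Markov's inequality gives $\P^*(N_x(H)>\eps'n)=O(b^n)$.

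\emph{Step 3: construction.} Let $O_x$ count the times in $[0,H]$ at which $x$ becomes uncovered and has a full committee just after the jump. Then $Z\le\sum_xO_x$. Between two such times, $x$ is covered by a successful activation, at which all nodes of type $x$ are inactive. Either this activation is counted by $N_x$, or the committee is not full and must become full again. Therefore $O_x\le1+N_x(H)+\Xi$.

Put in $S$ every node that ever serves on a committee. This ensures (c). Suppose that an attempt is blocked by a node of type $x$, but by no current committee member. Then $x$ is exposed. So (a) requires at most $\sum_xN_x(H)$ further nodes. Suppose that a node of $W$ yields to $u$, and let $x$ be the new type of $u$. Then $x$ becomes uncovered. Either its committee is not full, in which case $u$ is a member, or this time is counted by $O_x$. So (b) requires at most $\sum_xO_x$ further nodes. Outside the exceptional events above, both $|S|$ and $Z$ are at most
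\[
\lceil\sqrt n\,\rceil+\Xi+\textstyle\sum_x\big(N_x(H)+O_x\big)\le\eps n
\]
for large $n$.
\end{proof}

\section{Proofs of the main results}

We begin with Theorem~\ref{t:prop}. We then bound the transition time from below and from above, and combine the bounds.

\subsection{Properties of the rate}

Let $\sigma_t$ be the schedule in which a single node is active on $[0,t]$. If its edge does not flip, the product in \eqref{e:psi} is $b$. A single appearance gives $b+a\theta$. A single disappearance gives $b^2$ if $\lambda=0$, and $b-O(t)$ if $\lambda>0$. Each of the last two cases has probability $t/2+O(t^2)$. Since $b-b^2=ab$, as $t\downarrow0$ we get
\begin{equation}\label{e:small}
\begin{aligned}
\Psi_0(\sigma_t)&=b\big(1+\tfrac z2(\theta-b)t\big)+O(t^2),\\
\Psi_\lambda(\sigma_t)&=b\big(1+\tfrac z2\theta t\big)+O(t^2),\qquad\lambda>0.
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:prop}]
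(i) Each factor in \eqref{e:psi} is non-decreasing in $\lambda$. The empty schedule and Lemma~\ref{l:test}(ii) give $\Gamma(\infty)\le\Gamma(\lambda)\le\log(1+z)$.

As a function of $\kappa$, the factor $f$ of a finite interval is log-convex with $f(0)=1$. So $f(s\kappa)\le f(\kappa)^s$ for $s\in(0,1)$. The same inequality holds for the constant factor of the first interval. Jensen's inequality gives $s\Gamma(\lambda)\le\Gamma(\lambda/s)\le\Gamma(\lambda)$, and hence continuity on $(0,\infty)$. Continuity at $\infty$ follows from $\lim_{\lambda\to\infty}\Psi_\lambda(\sigma_t)=b+\frac12a\theta(1-e^{-t})$, with $t$ arbitrarily large.

(ii) The strict inequalities follow from \eqref{e:small}. If $\theta=0$, then $\Gamma(\infty)=\log(1+z)$, so $\Gamma$ is constant. If $\theta\le b$, then $\gamma=0$. Lemma~\ref{l:energy}, with all types allowed and $\lambda$ small, then gives $\Psi_0(\sigma)\le\Psi_\lambda(\sigma)\le(1+\eps)be^{\eps|\sigma|}$. Let $\eps\downarrow0$.

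(iii) With probability $1/(2e)$, the edge in $\sigma_1$ is absent at time $0$ and flips exactly once. Hence $\Psi_0(\sigma_1)\ge\theta/(2e)$.

For $\theta=1$, activate $v_1,\dots,v_K$ in turn and never deactivate them. Let $G_k$ be the event that, when $v_k$ is activated, $Y$ contains $v_k$ and none of $v_1,\dots,v_{k-1}$. Then $\P(G_k)=2^{-k}$ and
\[
\Psi_0(\sigma)\ge\E\Big[\prod_{k\le K}(1-a{\bf 1}_{G_k})\Big]-2^{-K}.
\]
Leave a time $\frac12\log3$ between the third and fourth activations. Over this time an edge changes state with probability $\frac13$, so
\[
\P(G_3\cap G_4)=\tfrac18\cdot\big(\tfrac23\big)^2\cdot\tfrac13\cdot\tfrac12=\tfrac1{108}>\tfrac1{128}=\P(G_3)\P(G_4).
\]
Let all other spacings tend to infinity, and then let $K\to\infty$. This yields
\[
e^{-\Gamma(0)}>\prod_{k\ge1}(1-a2^{-k})>\prod_{k\ge1}(1-2^{-k})=0.288788\ldots>\frac1{3.463}.\qedhere
\]
\end{proof}

\subsection{Lower bound on the transition time}

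\begin{proposition}[\bf Lower bound]\label{p:low}
Consider either of the following cases:
\begin{itemize}
\item[\rm(I)] $\lambda_n\to\lambda\in[0,\infty]$ and $g=\Gamma(\lambda)$;
\item[\rm(II)] $n\lambda_n\to c<\infty$ with $c\le c_*$, and $g=\log(1+z)$.
\end{itemize}
Then $\P(\T_n\le e^{(g-\delta)n})\to0$ for every $\delta>0$.
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to $K$ nodes of $V$.} Fix integers $K,R\ge1$ and a horizon $H$. Call an integer $j\ge0$ a \emph{reset} if no node of $V$ is active during $[j-R,j]\cap[0,\infty)$. In particular, $0$ is a reset. Let $\zeta\le\T_n$ be the first time at which $K$ distinct nodes of $V$ have been active since the latest reset. Let $j$ be this reset and $W$ this set of nodes. On $[j,\zeta]$ the network evolves as the subnetwork on $U\cup W$.

Compare it with the subnetwork started at time $j$ with $W$ inactive, and with $u\in U$ active if and only if its last mark in $[j-R,j]$ exists and is an activation mark. This initial configuration is at least as high as the true one. So, counting time from $j$, the comparison process realizes one of two events:
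\begin{itemize}
\item[$E_1$:] every node of $W$ is active at some time in $[0,H]$;
\item[$E_2$:] for every integer $i\in[R,H]$, some node of $W$ is active at some time in $[i-R,i]$.
\end{itemize}
Indeed, $E_1$ occurs if $\zeta\le j+H$, and $E_2$ occurs otherwise. For deterministic $j$ and $W$, the law of the comparison process has density at most $(1+ze^{-R})^n$ with respect to $\P^*$. Thus
\[
\P(\T_n\le t)\le(t+1)\,n^K(1+ze^{-R})^n\,\P^*(E_1\cup E_2).
\]
Since $K$ and $R$ are arbitrary, it suffices to choose $H$ such that
\begin{equation}\label{e:goal}
\limsup_{n\to\infty}\P^*(E_1\cup E_2)^{1/n}\le e^{-g}+2/K.
\end{equation}

\emph{Step 2: factorization.} For $S\subset U$, let $\sigma^S,B^S,\nu^S,Z^S$ be the trajectory of $W$ on $[0,H]$ and the associated quantities, all computed in the subnetwork on $S\cup W$. Suppose that $S$ is a witness set. By (a), (b) and induction over the marks and flips, $\sigma^S$ is the trajectory of $W$ under $\P^*$, and no node outside $S$ objects to it. By (c), $B^S=B$ and $Z^S=Z$, and every node outside $S$ always has an allowed type.

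For deterministic $S$, the marks, edges, coins and initial states of the nodes of $U\setminus S$ are independent of each other and of the subnetwork on $S\cup W$. Let $p_S$ be the probability that a test node never objects to $\sigma^S$ and always has its type in $B^S$, with time rescaled by $\lambda_n$. In the situations covered by Lemma~\ref{l:wit}, for every event $E$ determined by the trajectory of $W$,
\begin{equation}\label{e:comp}
\P^*(E)\le O(b^n)+\sum_{|S|\le\eps n}\E^*\big[p_S^{\,n-|S|};\ \sigma^S\in E,\ Z^S\le\eps n\big].
\end{equation}
The sum has at most $(e/\eps)^{\eps n}$ terms, and $(e/\eps)^\eps\to1$ as $\eps\downarrow0$. Note also that $b\le e^{-g}$.

\emph{Step 3: case {\rm(I)} with $\lambda=\infty$.} Take $H=3K(R+1)$. On $E_1$, a test node is never covered with probability at most $2^{-K}$. On $E_2$, there are $3K$ times, at least one unit apart, at which $A\neq\emptyset$. For large $n$, at each of them a test node is covered with probability at least $\frac14$, given its type at the previous ones. So it is never covered with probability at most $(3/4)^{3K}\le2^{-K}$. By Lemma~\ref{l:test}(ii), $p_S\le e^{-g}+2^{-K}$ on $E_1\cup E_2$. Letting $\eps\downarrow0$ in \eqref{e:comp} gives \eqref{e:goal}.

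\emph{Step 4: case {\rm(I)} with $\lambda<\infty$.} Take $H=Cn$, and split $[0,H]$ into intervals of length $R+1$. Suppose that in one of them $W$ has no activation mark, and each of its nodes has a deactivation mark in the first unit. Then $E_2$ fails. This happens independently for each interval, with a fixed positive probability. So we can fix $C$ such that $\P^*(E_2)\le b^n$.

On $E_1$, Lemma~\ref{l:test}(iii) gives
\begin{equation}\label{e:pS}
p_S\le\frac2K+\sup_t\P\big(\N^{B^S}_t,\ u\text{ inactive at }t\big).
\end{equation}
By Lemma~\ref{l:test}(i), the supremum is at most $\sup_{\sigma\text{ on }W}\Psi_{\lambda_n}(\sigma)$. This is at most $e^{-g}+o(1)$, by Theorem~\ref{t:prop}(i) if $\lambda>0$ and by Lemma~\ref{l:slow} if $\lambda=0$. Again \eqref{e:comp} gives \eqref{e:goal}.

\emph{Step 5: case {\rm(II)}.} Choose $H$ as in Step 4, and put $\Lambda=\int_0^H\nu^S(t)\,dt\le KCn$. Since $\lambda_n\to0$, Lemma~\ref{l:energy} applies to \eqref{e:pS} for large $n$. On $E_1$ it gives
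\[
p_S\le\big((1+\eps)b+2/K\big)\,e^{(\gamma+\eps)\lambda_n\Lambda}.
\]
Since $\gamma c\le1$, we have $(\gamma+\eps)n\lambda_n\le1+\eps(c+1)$ for large $n$. The marks counted by $Z^S$ have intensity $\nu^S(t-)$, so the exponential martingale of this counting process gives $\E^*[\eps^{Z^S}e^{(1-\eps)\Lambda}]=1$. Consequently
\[
\E^*\big[e^{(\gamma+\eps)n\lambda_n\Lambda};\ Z^S\le\eps n\big]\le\eps^{-\eps n}\,e^{\eps(c+2)KCn}.
\]
Insert these bounds in \eqref{e:comp} and let $\eps\downarrow0$ to obtain \eqref{e:goal}.
\end{proof}

\subsection{Upper bound on the transition time}

\begin{proposition}[\bf Upper bound]\label{p:up}
Suppose that Assumption~\ref{ass} holds, that $\lambda_n\to\lambda\in[0,\infty]$ and that $n\lambda_n\to c\in[0,\infty]$. Consider any of the following cases:
\begin{itemize}
\item[\rm(I)] $g=\log(1+z)$;
\item[\rm(II)] $\lambda<\infty$, $c>0$ and $g=-\log\Psi_\lambda(\sigma)+|\sigma|/c$ for some schedule $\sigma$;
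\item[\rm(III)] $\lambda=\infty$ and $g=\Gamma(\infty)$.
\end{itemize}
Then $\P(\T_n\le e^{(g+\delta)n})\to1$ for every $\delta>0$. If $c>0$, then also $\limsup\frac1n\log\E[\T_n]\le g$.
\end{proposition}

\begin{proof}
\emph{Step 1: silencing $U$.} Fix $\eps>0$. We construct a \emph{trial}, which is an event determined by the marks, edges and coins within $U\cup W$ during an interval of length $\ell=O(n)$, for a fixed finite $W\subset V$. It will have probability at least $e^{-(g+\eps)n}$ given the past. It will also force all of $U$ to be inactive at the end of the interval. By monotonicity, it is enough to check this last property starting from ${\bf 1_U}$, after deleting activation marks and inserting deactivation marks in $V$ as we please. Below, $R$ is large and $\eta$ is small.

(I) Take $W=\emptyset$ and $\ell=R$. Require every node of $U$ to have a mark, the last one being a deactivation mark. This has probability at least $(b(1-e^{-R}))^n$.

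(II) First wait for a time $R+R/\lambda_n$, with the activation marks of $V$ deleted. The joint law of the state and type of each $u\in U$ is then at least $(1-e^{-R})^{|W|+1}$ times the initial law of a test node. From this moment on, measure time in units of $1/\lambda_n$.

For each activity period $[s,s']$ of a node $v$ in $\sigma$, require $v$ to have an activation mark in $[s,s+\eta]$ and no deactivation mark in $[s,s']$. Together these requirements have probability $e^{-|\sigma|/\lambda_n-O(1)}$. Let $\tilde\sigma$ be obtained from $\sigma$ by starting each period at the first such activation mark. Require further that no node of $U$ objects to $\tilde\sigma$, and that all are inactive at its end. With the other activation marks of $V$ deleted and the prescribed deactivations inserted, $V$ then follows $\tilde\sigma$.

For almost every $Y$ and all small $\eta$, the free intervals of $\tilde\sigma$ correspond to those of $\sigma$, with the same weights and with endpoints moved by at most $\eta$. By bounded convergence, $\Psi_{\lambda_n}(\tilde\sigma)\to\Psi_\lambda(\sigma)$ as $n\to\infty$ and $\eta\downarrow0$, uniformly in $\tilde\sigma$. Given $\tilde\sigma$ and the past, the nodes of $U$ respond independently. So the trial has the required probability.

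(III) Take $W=\{v\}$ and $\ell=R+2\eta$. Require $v$ to have an activation mark in $[R,R+\eta]$, the first being at time $s$, and no deactivation mark in $[R,\ell]$. Require each $u\in U$ to have a mark in $[0,R]$ and none in $[R,\ell]$. If its last mark is an activation mark, require also that $uv$ is absent at time $s$ and next appears before $s+\eta$, with a coin telling $u$ to yield. Given $s$ and the past, each $u$ independently meets these requirements with probability at least
\[
(1-e^{-R})\,e^{-2(1+z)\eta}\big(b+a\theta/2-o(1)\big).
\]

\emph{Step 2: completing the transition.} Put $a'=z'/(1+z')$ and $\tau=n(a')^{-n}$. Assumption~\ref{ass} says that
\begin{equation}\label{e:ass}
1-a'/2<a'\qquad\text{and}\qquad 1-a/2<a'.
\end{equation}
Since $e^{-g}\le e^{-\Gamma(\infty)}\le1-a/2$, we have $\tau\le e^{gn}$ for large $n$.

Fix $V_0\subset V\setminus W$ of size $\lceil\sqrt n\,\rceil$. Let $F$ be the event that $U$ has no activation mark in $(0,1/n]$, while each node of $V_0$ has an activation mark in $(0,1/n]$ and no deactivation mark in $(0,\log n]$. Its probability is $f_n=e^{-o(n)}$. Say that $v\in V$ is \emph{ready} at time $s$ if its last mark in $(0,s]$ exists and is an activation mark. Let $E$ be the event that $F$ occurs and that:
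\begin{itemize}
\item[(1)] at every activation mark of a node $u\in U$ in $(1/n,\tau]$, the node $u$ has a ready neighbor in $V\setminus W$;
\item[(2)] at some time in $(0,\tau]$, all nodes of $V$ are ready.
\end{itemize}
Suppose that $U$ is inactive at time $0$ and $E$ occurs. By induction over the marks, $U$ stays inactive and ready nodes are active up to time $\tau$. So ${\bf 1_V}$ is reached by then.

After time $\log n$, each node of $V\setminus V_0$ is ready with probability at least $a'(1-1/n)$. Hence, given $F$, condition (1) fails with probability at most
\[
nz\Big(2^{-|V_0|}\log n+\tau\big(1-\tfrac12a'(1-\tfrac1n)\big)^{n-|V_0|-|W|}\Big),
\]
which tends to $0$ by \eqref{e:ass}. In each interval $(i\log n,(i+1)\log n]$ with $i\ge1$, independently and with probability at least $(a')^n/4$, every node of $V$ has a mark and the last one is an activation mark. So (2) also fails with probability $o(1)$. Thus $\P(E)=(1-o(1))f_n$.

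Let $E(t)$ be $E$ shifted to start at time $t$. Let $\mathcal Y$ be generated by the edge processes between $U$ and $V\setminus W$. Since $F$ is independent of $\mathcal Y$, we have $\P(E(t)\mid\mathcal Y)\le f_n$. Call $t$ \emph{good} if $\P(E(t)\mid\mathcal Y)\ge f_n/2$. By stationarity, each $t$ is good with the same probability, which is $1-o(1)$.

\emph{Step 3: repetition.} Run trials on consecutive intervals of length $\ell$. Put $\rho_0=0$, and let $\rho_i$ be the end of the first successful trial that starts after $\rho_{i-1}+\tau$. Let $M=\lceil e^{\eps n}\rceil$. The times $\rho_i$ are independent of $\mathcal Y$, so with high probability at least half of $\rho_1,\dots,\rho_M$ are good.

Given $\mathcal Y$ and the history up to a good $\rho_i$, the event $E(\rho_i)$ has probability at least $f_n/2$. It is decided before $\rho_{i+1}$. Hence
\[
\P(\T_n>\rho_M+\tau)\le o(1)+(1-f_n/2)^{M/2}=o(1).
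\]
Since $\E[\rho_M]\le M(\tau+\ell+\ell e^{(g+\eps)n})$, Markov's inequality gives $\P(\T_n\le e^{(g+3\eps)n})\to1$.

Finally, let $c>0$. Flipping at rate $\lambda_n$ is the same as resampling at rate $2\lambda_n$. From any state, with high probability all edges are resampled within time $n/\lambda_n=O(n^2)$, and the graph is then uniform. By monotonicity, from any state ${\bf 1_V}$ is therefore reached within time $e^{(g+4\eps)n}$ with probability at least $\frac12$. So $\E[\T_n]\le2e^{(g+4\eps)n}$ for large $n$.
\end{proof}

\subsection{Combining the bounds}

A lower bound on $\T_n$ in probability implies the same exponential lower bound on its mean.

\begin{proof}[Proof of Theorem~\ref{t:crit}]
Part (i) follows from Propositions~\ref{p:low}(II) and~\ref{p:up}(I). For part (ii), apply Proposition~\ref{p:up}(II) to $\sigma_t$. By \eqref{e:small},
\[
g=\log(1+z)-(\gamma-1/c)\,t+O(t^2),
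\]
which is below $\log(1+z)$ for small $t$ because $c>1/\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rate}]
The lower bound is Proposition~\ref{p:low}(I). For $\lambda=\infty$ the upper bound is Proposition~\ref{p:up}(III). For $\lambda<\infty$, use Proposition~\ref{p:up}(II) with $c=\infty$ and optimize over $\sigma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:rev}]
By passing to subsequences, we may assume that $\lambda_n$ converges in $[0,\infty]$. Exchanging $U$ and $V$ turns $\T'_n$ into the transition time with activation rates $z',z$ and $\theta=0$. Assumption~\ref{ass} holds in both directions. By Theorems~\ref{t:crit}, \ref{t:rate} and~\ref{t:prop}, the rate of $\T'_n$ is $\log(1+z')$ in both regimes. The rate of $\T_n$ is $\log(1+z)>\log(1+z')$ in the first regime, and is below $\log3.463<\log(1+z')$ in the second.
\end{proof}

\section{Conclusion}

For fixed activation rates satisfying Assumption~\ref{ass}, we have found the speed at which edge dynamics begin to shorten the transition of a large dense network on the exponential scale. When $\theta>1/(1+z)$, this speed is $c_*/n$. When $0<\theta\le1/(1+z)$, every fixed positive speed lowers the rate and no vanishing speed does. When $\theta=0$, no speed lowers it. The rule for resolving conflicts thus decides whether mobility helps, and it can outweigh an arbitrarily large advantage in activation rate.

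Two questions remain open. For $c_*<c<\infty$ we prove that the rate drops, but we do not determine its value. Several nodes of $V$ with nearly equal neighborhoods may then take turns blocking the same nodes of $U$, so the value might depend on $z'$. Also, for finite $\lambda$ our formula for $\Gamma(\lambda)$ is variational, and in general we do not know which schedules approach the supremum.

\end{document}
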